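# Dynamic Regression Discontinuity: Repeated Close Calls Identify the Population Impulse Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** I show that the later rounds of a dynamic regression discontinuity design (RDD), usually seen as the obstacle to learning long-term effects, can identify those effects both at the cutoff and in the whole population. The main assumption is common trends in treatment *effects*. It permits selection on outcome trends, selection on persistent gains, and feedback from outcomes to assignment. Absent calendar and history effects, the population impulse response is point identified if and only if the running variable keeps returning arbitrarily close to the cutoff. With $T$ rounds, unrestricted calendar and recent-history effects, and smoothness of order $s$, the worst-case width of the identified set has exact order $T^{-s}$. With $n$ units, the minimax rate for an average over $G$ rounds is $T^{-s}+(nG)^{-s/(2s+1)}+n^{-1/2}$. A recursive weighting estimator attains this rate and permits asymptotically normal inference.

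## 1 Introduction

Many threshold rules are applied to the same units over and over. School districts vote on spending, students sit annual tests, and patients are screened at each visit. Following Cellini, Ferreira, and Rothstein (2010), researchers use these settings to study the effect of one treatment when all later treatments are switched off. A discontinuity alone does not reveal this impulse response, because units on its two sides go on to receive different treatments.

Three solutions are available. Cellini, Ferreira, and Rothstein (2010) assume constant effects. Hsu and Shen (2024) assume that later running variables are unrelated to potential outcomes given covariates. Ruggieri (2023) assumes that units with different future treatments share a common outcome trend. The first rules out selection on gains, and the other two rule out selection on unobserved trends. Once effects are heterogeneous, all three describe only the units at the cutoff.

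In this paper, I allow both kinds of selection and treat each unit's later close calls as experiments on that unit. I assume that changes in a unit's treatment effect cannot be forecast from its running variables, apart from a common component that may depend freely on the date and on recent treatments. I impose no stationarity, mixing, or Markov condition. There are three main results.

First, I give a necessary and sufficient condition for identification. With unlimited rounds and no common component, the population impulse response is point identified exactly when almost every unit returns arbitrarily close to the cutoff (Proposition 1). The average effect at every value of the running variable is then identified too.

Second, I determine how much a finite panel reveals. If every round carries some chance of a close call and conditional means have smoothness $s$, the identified set has worst-case width of order $T^{-s}$ (Proposition 2). This is much smaller than $T^{-s/(2s+1)}$, the usual error of a discontinuity estimated from one unit's $T$ observations.

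Third, I derive the minimax estimation rate, with no logarithmic gap, and a central limit theorem (Propositions 3 and 4). When $s=2$, on the order of $n^{1/5}$ rounds are necessary and sufficient to estimate Ruggieri's long-term parameter at the static RD rate $n^{-2/5}$. On the order of $n^{1/4}$ rounds are necessary and sufficient to estimate the time-averaged *population* response at the rate $n^{-1/2}$.

The paper relates to three literatures. The first concerns dynamic RDDs. Besides the papers above, Ghosh and Wager (2025) identify the marginal effect of moving the threshold without restricting heterogeneity. That parameter is local to the cutoff and includes the effects of induced later treatments. Ferman and Tecchio (2023) identify dynamic effects from a single instrument under homogeneity across compliance groups.

The second literature extrapolates RD effects using conditional independence (Angrist and Rokkanen 2015), several cutoffs (Cattaneo et al. 2021), or a known noise distribution (Eckles et al. 2025). I use repetition of a single cutoff.

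The third studies heterogeneous panels with feedback, where average effects are generally only partially identified (Chamberlain 2022; Lee 2025; Bonhomme 2025). It takes treatment to be sequentially exogenous, whereas treatment here may be confounded in every period. I borrow four ideas from this and neighboring work. Chernozhukov et al. (2013) use the first occurrence of a regressor value to obtain bounds that shrink with $T$. Deshpande et al. (2018) build predictable weights recursively to remove bias in adaptive regressions. Graham and Powell (2012) allow common time shifts in random coefficients. Decomposition (1) below is that of Robins (1994). To my knowledge, the recursion across horizons, its stability under unrestricted calendar and history effects, and the resulting sharp rates are new.

Section 2 describes the identification problem. Section 3 presents the argument with unlimited rounds, and Section 4 treats finite panels. Section 5 covers estimation and inference. Section 6 concludes, and the proofs follow.

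## 2 Background

Suppose that a referendum approval raises a district's outcome by $\alpha^0$ on impact and by $\alpha^1$ a year later, where both effects vary across districts. Let $D_2(d)$ indicate approval in year 2 after result $d$ in year 1. The jump in the year-2 outcome at the year-1 cutoff is

$$\mathbb E[\alpha^1\mid R_1=0]+\mathbb E\big[\alpha^0\{D_2(1)-D_2(0)\}\mid R_1=0\big].$$

The recursion of Cellini, Ferreira, and Rothstein (2010) replaces the second term by a product of two means. Its error is the covariance at the cutoff between $\alpha^0$ and $D_2(1)-D_2(0)$. Hsu and Shen (2024) and Ruggieri (2023) instead impute the missing outcomes from districts that did not approve in year 2. These imputations fail if districts with unobservably worse prospects are likelier to return to the ballot. A longer panel removes neither error.

What is missing is the mean of $\alpha^0$ among districts that approved in year 2. A later close vote is an experiment on those same districts. The districts with a close vote in any given year are selected, however, and so is the number of close votes that each one has. The solution is to follow every district until its *next* narrow approval and then stop. Each district then counts exactly once.

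## 3 A Design with Unlimited Rounds

### 3.1 Model Setup

In period $t=1,\dots,T$, a unit has running variable $R_t\in\mathbb R\cup\{-\infty\}$ and treatment $D_t=\mathbb I[R_t\ge0]$. The value $-\infty$ means that no assignment takes place. Set $D_t=0$ for $t\le0$. Let $\mathcal G_t$ be the $\sigma$-field generated by $R_1,\dots,R_t$, which is trivial for $t\le0$. Potential outcomes $Y_t(d_1,\dots,d_t)$ are integrable and do not depend on future treatments. The researcher observes $R_t$ and $Y_t=Y_t(D_1,\dots,D_t)$.

Fix a horizon $\tau\ge0$. Throughout, $(t,j)$ ranges over $t\ge1$, $0\le j\le\tau$, and $t+j\le T$. Define

$$U_t^j=Y_{t+j}(D_1,\dots,D_{t-1},0,0_j),\qquad \theta_t^j=Y_{t+j}(D_1,\dots,D_{t-1},1,0_j)-U_t^j,$$

where $0_j$ is a vector of $j$ zeros. Thus $\theta_t^j$ is the direct effect of period-$t$ treatment $j$ periods later. Telescoping gives, without any additivity assumption,

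$$Y_{t+j}=U_t^j+\sum_{i=0}^jD_{t+i}\,\theta_{t+i}^{j-i}.\tag{1}$$

### 3.2 Target Parameters

I consider the Average Direct Treatment Effect of Ruggieri (2023) and its population counterpart, averaged over the first $G$ rounds:

$$\mathrm{ADTE}_\tau=\mathbb E[\theta_1^\tau\mid R_1=0],\qquad \mathrm{PDTE}_{\tau,G}=\frac1G\sum_{t=1}^G\mathbb E[\theta_t^\tau].$$

Both are obtained from functionals of the form

$$\Theta(A)=\sum_{t=1}^G\mathbb E[A_t\theta_t^\tau],$$

where the known *target weight* $A_t$ is bounded and $\mathcal G_t$-measurable, and $A_t=0$ for $t>G$. For example, weights proportional to $D_t$ give the effect on the treated.

### 3.3 Common Trends in Gains

Fix $k\ge0$ and let $X_t=(D_{t-k},\dots,D_{t-1})$ be the recent treatment history.

**Assumption 1 (Common Trends in Gains).** There are nonrandom functions $\lambda_t^j$ such that $\eta_t^j=\theta_t^j-\lambda_t^j(X_t)$ satisfies

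$$\mathbb E[\eta_{t+1}^j-\eta_t^j\mid\mathcal G_t]=0.$$

For a constant $B$, $|\lambda_t^j|\le B$ and $|\mathbb E[\eta_t^j\mid\mathcal G_t]|\le B$.

The leading case is $\theta_t^j=\alpha^j+\lambda_t^j(X_t)$. The unit effect $\alpha^j$ may be arbitrarily related to outcomes and to assignment. The unknown term $\lambda_t^j(X_t)$ accommodates cohort effects and diminishing returns to recent treatments. The unit effect may also drift as a martingale, so it need not be learnable even from an infinite time series.

### 3.4 What Do Later Close Calls Identify?

Given bandwidths $h_t$, let $I_t=\mathbb I[|R_t|\le h_t]$ indicate a *close call* and let $J_t=I_tD_t$ indicate a *narrow approval*. Let $Z_t=\psi(R_t/h_t)$, where $\psi$ is bounded, equals one on $[0,1]$, and vanishes outside $[-1,1]$. Then $Z_tD_t=J_t$.

Given nonrandom intercepts $\nu_t^j(x)$, define the following arrays, all equal to zero for $t\le0$:

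$$\begin{aligned}
b_t^j&=W_{t-1}^j+\nu_t^j(X_t), & a_t^j&=Z_t\,b_t^j,\\
F_t^j&=A_t\,\mathbb I[j=\tau]-D_t\sum_{i=1}^{\tau-j}a_{t-i}^{j+i},\qquad & W_t^j&=W_{t-1}^j+F_t^j-J_t\,b_t^j.
\end{aligned}\tag{2}$$

They depend only on the running variables and are linear in $(A,\nu)$. The statistic of interest is

$$M_T(A,\nu)=\sum_{t,j}a_t^j\,Y_{t+j}.$$

The account $W_t^j$ records how much of the horizon-$j$ effect remains to be measured. To see how it works, take $\nu=0$, $G=1$, $A_1=1$, and $\psi=-1$ on $[-1,0)$. If $\tau=0$, then $M_T$ is the outcome at the next narrow approval minus the outcomes at the intervening narrow rejections. If $\tau=1$, the same contrast is applied to $Y_{t+1}$, which also contains $D_{t+1}\theta_{t+1}^0$. The inflow $F_{t+1}^0$ charges this unwanted term to the horizon-0 account, and the following narrow approval clears it.

Write $\Delta W_t^j=W_t^j-W_{t-1}^j$, and define

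$$S(A,\nu)=M_T(A,\nu)+\sum_{t,j}\Delta W_t^j\,\lambda_t^j(X_t).$$

**Lemma 1 (Error Decomposition).** *Suppose that Assumption 1 holds and $G+\tau\le T<\infty$. Then*

$$\mathbb E[S(A,\nu)]-\Theta(A)=\sum_{t,j}\mathbb E\big[b_t^j\,\mathbb E[Z_tU_t^j\mid\mathcal G_{t-1}]\big]-\sum_j\mathbb E\big[W_{T-j}^j\,\eta_{T-j}^j\big].$$

The first term is ordinary smoothing bias. The second reflects accounts that are still open when the panel ends. The next condition controls the first.

**Assumption 2 (Continuity at Every Cutoff).** $\mathbb P(R_t=0)=0$ for all $t$. There are $h_0>0$ and a function $\omega$, with $\omega(h)\to0$ as $h\to0$, such that for all $h\le h_0$ and all $(t,j)$,

$$\mathbb P(0\le R_t\le h\mid\mathcal G_{t-1})\ge\tfrac13\,\mathbb P(|R_t|\le h\mid\mathcal G_{t-1}),$$

$$\big|\mathbb E\big[\operatorname{sign}(R_t)\,\mathbb I[|R_t|\le h]\,U_t^j\mid\mathcal G_{t-1}\big]\big|\le\omega(h)\,\mathbb P(|R_t|\le h\mid\mathcal G_{t-1}).$$

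This is the usual RD condition, imposed uniformly over histories. It does not bound the probability of a close call from below, so assignment may be sparse or cyclical.

**Proposition 1 (Identification by Recurrence).** *Let infinitely many rounds be observed. Consider the model in which Assumption 1 holds with $\lambda=0$ and some finite $B$, and Assumption 2 holds with some $(h_0,\omega)$.*

*(a) If $\liminf_t|R_t|=0$ almost surely, then every $\Theta(A)$ is point identified. With $h_t=h$ and $\psi=-1$ on $[-1,0)$,*

$$\Theta(A)=\lim_{h\to0}\ \limsup_{T\to\infty}\ \mathbb E[M_T(A,0)].$$

*(b) Otherwise, the identified set for $\mathrm{PDTE}_{\tau,G}$ is the whole real line.*

Since $A$ is arbitrary, part (a) identifies $\mathbb E[\theta_t^\tau\mid R_1,\dots,R_t]$ for every $t$. In particular, it identifies $\mathrm{ADTE}_\tau$ whenever $\mathbb E[\theta_1^\tau\mid R_1=r]$ is continuous at zero.

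### 3.5 Relation to Ruggieri (2023) and Cellini, Ferreira, and Rothstein (2010)

Constant effects are a special case of Assumption 1. Local common trends and Assumption 1 are not nested. Under Assumption 1, a district may seek funds because its housing prices are falling or are about to fall, and districts that use funds well may approve more often. The assumption excludes selection on *transitory* gains, as when one unusually good project attracts unusual support. Ruggieri's assumption can accommodate that mechanism and needs only a short panel. Section 4 bounds the error that transitory selection causes.

## 4 Generalization to Finite Panels with Calendar and History Effects

Now let $T$ be finite and $\lambda$ unrestricted. Fix $s>1$. Call a function on $[-1,1]$ *smooth* if it differs from some polynomial of degree less than $s$ by at most $B|r|^s$ at each $r$.

**Assumption 3 (Returns to the Cutoff and Smoothness).** Almost surely, for all $(t,j)$:

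(a) Given $\mathcal G_{t-1}$, $R_t$ has a density $f_t$ on $[-1,1]$ with $1/B\le f_t\le B$.

(b) The functions $f_t(r)$, $f_t(r)\,\mathbb E[U_t^j\mid\mathcal G_{t-1},R_t=r]$, and $f_t(r)\,\mathbb E[\theta_t^j\mid\mathcal G_{t-1},R_t=r]$ are smooth.

(c) $\mathbb E[Y_t^4\mid\mathcal G_T]\le B$.

For example, let potential outcomes be bounded. Let $R_t$ be any uniformly bounded function of the unit's past and of *all* its potential outcomes, plus an independent shock. Assumption 3 holds for some $B$ if the shocks have a common positive density with $\lceil s\rceil$ bounded derivatives. That density need not be known.

Let $\mathcal P_T$ be the set of distributions satisfying Assumptions 1 and 3 for given $(s,k,\tau,B)$. Assume from now on that $G+\tau\le T/2$. Three choices complete recursion (2).

**Kernel.** On $[-1,0)$, let $\psi$ be the polynomial of degree less than $s$ for which $\int\psi(u)u^m\,du=0$ for all integers $0\le m<s$. For $s=2$, it is $-(7+12u)$.

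**Bandwidths.** Let

$$h_t=\frac{H}{T-t+H},\tag{3}$$

where $H\ge1$ is a constant that is large enough given $(s,k,B)$. The window starts at order $1/T$ and widens as the remaining opportunities run out.

**Intercepts.** Let $\nu^*$ solve the balancing equations

$$\mathbb E\big[\Delta W_t^j\,\mathbb I[X_t=x]\big]=0\quad\text{for all }(t,j)\text{ and all }x\text{ in the support of }X_t.\tag{4}$$

The system is triangular in $t$, with diagonal entries $-\mathbb P(J_t=1,X_t=x)\ne0$, so it has a unique solution. It implies $\mathbb E[S(A,\nu^*)]=\mathbb E[M_T(A,\nu^*)]$, which removes the unknown $\lambda$.

The main difficulty is that the intercepts reopen accounts. Removing a calendar effect uses other units' close calls, whose unit effects must then be removed in turn. Lemma 3 below shows that this process is stable.

Let $\beta$ denote either target. For $\mathrm{PDTE}_{\tau,G}$, take $A_t=1/G$ for $t\le G$. For $\mathrm{ADTE}_\tau$, take $G=1$ and $A_1=K(R_1/h_1)/h_1$. Here $K$ is a fixed bounded kernel on $[-1,1]$ that integrates to one and has zero moments of integer orders $1\le m<s$. Write $\bar A=\sum_tA_t$. Below, $c$ and $C$ denote positive constants that depend only on $(s,k,\tau,B,H,K)$.

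**Proposition 2 (Width of the Identified Set).**

*(a) For every distribution in $\mathcal P_T$ and all target weights $A$,*

$$\big|\mathbb E[M_T(A,\nu^*)]-\Theta(A)\big|\le CT^{-s}\sum_t\mathbb E|A_t|.$$

*Consequently, the identified set for $\beta$ has diameter at most $CT^{-s}$.*

*(b) Let $B$ be large enough given $\tau$, and let $\tau\ge1$ if $\beta=\mathrm{ADTE}_\tau$. Then $\mathcal P_T$ contains two distributions with the same law of the observed data whose values of $\beta$ differ by $cT^{-s}$. Both have additive, time-invariant unit effects and $\lambda=0$.*

Thus unrestricted calendar and history effects do not change the order of the worst-case width. At positive horizons, neither does moving from the cutoff to the whole population.

The bound is stable under violations of Assumption 1. Suppose that $\theta_t^j$ contains an additional term $\zeta_t^j$ with $|\mathbb E[\zeta_t^j\mid\mathcal G_t]|\le\epsilon$. Lemma 1 then gains the term $-\sum\mathbb E[\Delta W_t^j\zeta_t^j]$. By Lemmas 2 and 4 below, the inequality in part (a) holds with $T^{-s}+\epsilon$ in place of $T^{-s}$.

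## 5 Estimation and Statistical Inference

Consider $n$ independent and identically distributed units, and let $\mathbb P_n$ denote the sample mean. Run (2) forward in time for all units, at each step setting

$$\widehat\nu_t^j(x)=\frac{\mathbb P_n\big[(F_t^j-J_tW_{t-1}^j)\,\mathbb I[X_t=x]\big]}{\mathbb P_n\big[J_t\,\mathbb I[X_t=x]\big]}.$$

This solves the sample version of (4). The estimator is

$$\widehat\beta=\frac{\mathbb P_nM_T(A,\widehat\nu)}{\mathbb P_n\bar A},$$

set to zero if any denominator vanishes. It requires one pass through the data and no regression on the history of running variables.

**Proposition 3 (Asymptotic Distribution).** *Let $T\to\infty$ with $T=o(\sqrt n)$, and write $\sigma_n=\sqrt{T/(nG)}$. Uniformly over $\mathcal P_T$,*

$$\widehat\beta-\beta=O_p(T^{-s}+\sigma_n).$$

*Suppose also that $T^{-s}=o(\sigma_n)$ and that the covariance matrix of $(Y_1,\dots,Y_T)$ given $\mathcal G_T$ has eigenvalues of at least $1/B$. Then there are nonrandom $\varsigma_n$, with $c\sigma_n\le\varsigma_n\le C\sigma_n$ for large $n$, such that $(\widehat\beta-\beta)/\varsigma_n\to_d\mathcal N(0,1)$.*

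Confidence intervals require no variance formula. Following Ibragimov and Müller (2010), divide the units into a fixed number $m\ge2$ of equal groups and compute $\widehat\beta$ in each. The group estimates are independent, identically distributed, and asymptotically normal. Their one-sample $t$ statistic, centered at $\beta$, therefore converges to a Student distribution with $m-1$ degrees of freedom.

**Proposition 4 (Minimax Rate).** *Let $T\to\infty$ and $G=o(\sqrt n)$, and define*

$$r_n=T^{-s}+(nG)^{-s/(2s+1)}+n^{-1/2}.$$

*(a) Compute $\widehat\beta$ from the first $T'=\min\{T,\max\{2(G+\tau),\lceil(nG)^{1/(2s+1)}\rceil\}\}$ periods. Then $\widehat\beta-\beta=O_p(r_n)$ uniformly over $\mathcal P_T$.*

*(b) Under the conditions of Proposition 2(b), every estimator $\widetilde\beta$ satisfies*

$$\sup_{\mathcal P_T}\mathbb P\big(|\widetilde\beta-\beta|\ge c\,r_n\big)\ge1/4.$$

The first term of $r_n$ is the cost of partial identification. The second is the cost of learning $G$ calendar effects from discontinuities. The third is the cost of sampling units with different effects.

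## 6 Conclusion

This paper moved the common trends restriction in dynamic RDDs from outcomes to treatment effects. Repeated close calls then identify the impulse response at the cutoff and away from it, despite selection on trends and on persistent gains. I characterized when identification is exact, how fast the identified set shrinks, and how accurately the response can be estimated. The results hold for fixed $\tau$ and $k$, and the constants may grow quickly with both. The method is therefore best suited to frequently repeated assignments. Where units face only a few rounds, the lower bounds show that further restrictions, such as Ruggieri's, are needed for point identification.

## Proofs

### Lemma 1

Substitute (1) into $M_T$. Since $D_ta_t^j=J_tb_t^j$, the coefficient of $\theta_t^j$ is

$$D_t\sum_{i=0}^{\tau-j}a_{t-i}^{j+i}=A_t\,\mathbb I[j=\tau]-\Delta W_t^j.$$

Hence

$$S=\sum_tA_t\theta_t^\tau+\sum_{t,j}a_t^jU_t^j-\sum_{t,j}\Delta W_t^j\,\eta_t^j.$$

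All weights are bounded, $b_t^j$ is $\mathcal G_{t-1}$-measurable, and $\Delta W_t^j$ is $\mathcal G_t$-measurable. Assumption 1 gives $\mathbb E[\Delta W_t^j\eta_t^j]=\mathbb E[\Delta W_t^j\eta_{T-j}^j]$. Summing over $t$ proves the claim. ∎

### Proposition 1

(a) With $\nu=0$, we have $W_t^j=(1-J_t)W_{t-1}^j+F_t^j$, and so

$$|W_t^j|+J_t|W_{t-1}^j|\le|W_{t-1}^j|+|F_t^j|.$$

Summing over $t$ and using Assumption 2,

$$\sum_t\mathbb E|a_t^j|=\sum_t\mathbb E\big[I_t|W_{t-1}^j|\big]\le3\sum_t\mathbb E\big[J_t|W_{t-1}^j|\big]\le3\sum_t\mathbb E|F_t^j|.$$

The inflow $F^j$ involves only $A$ and weights at higher horizons. Downward induction on $j$ bounds $\sum_{t,j}\mathbb E[|a_t^j|+|F_t^j|]$ by a constant $C_A$ that depends on neither $h$ nor $T$. Lemma 1 then yields

$$\big|\mathbb E[M_T(A,0)]-\Theta(A)\big|\le C_A\,\omega(h)+B\sum_j\mathbb E|W_{T-j}^j|.$$

By Lévy's conditional Borel–Cantelli lemma, adapted events occur infinitely often exactly when their conditional probabilities have an infinite sum, up to a null set. Close calls occur infinitely often, so by Assumption 2 narrow approvals do too. Now $W_t^j$ is the sum of the inflows from the most recent narrow approval through $t$, and $\sum_t|F_t^j|$ is integrable. Hence $W_t^j\to0$ almost surely and in $L^1$. Let $T\to\infty$ and then $h\to0$.

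(b) No $R_t$ equals zero almost surely, so the event $E=\{\inf_t|R_t|\ge\epsilon\}$ has positive probability for some $\epsilon>0$. For any real $\delta$, replace $Y_t(d)$ by

$$Y_t(d)+\delta\,\mathbb I_E\,(d_{t-\tau}-D_{t-\tau}),$$

with $d_t=0$ for $t\le0$. The observed data are unchanged. Each $\theta_t^\tau$ rises by the time-invariant amount $\delta\mathbb I_E$, and effects at other horizons are unchanged. Assumption 1 is therefore preserved. Each $U_t^j$ changes only on $E$, so Assumption 2 holds with $\min\{h_0,\epsilon/2\}$ in place of $h_0$. The parameter rises by $\delta\,\mathbb P(E)$. ∎

### Auxiliary Lemmas

Assumptions 1 and 3 hold from here on. Let $\kappa=1/B$ and $\gamma_t=h_t/h_1$. From (3),

$$\frac1T\le h_1\le\frac HT,\qquad \gamma_T=\frac1{h_1},\qquad \gamma_t\le2\ \text{ for }t\le\frac T2,\qquad \sum_t\frac{h_t}{\gamma_t}\le H.\tag{5}$$

For $t\ge2$ and $p\ge0$,

$$\frac{\gamma_t}{\gamma_{t-1}}=1+\frac{h_t}H\le2,\qquad \gamma_t^p-\gamma_{t-1}^p\le\frac pH\,h_t\gamma_t^p.\tag{6}$$

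Assumption 3(a) gives, for each $x$ in the support of $X_t$,

$$\mathbb E[J_t\mid\mathcal G_{t-1}]\ge\kappa h_t,\qquad \mathbb E[I_t\mid\mathcal G_{t-1}]\le2Bh_t,\qquad \mathbb P(X_t=x\mid\mathcal G_{t-k-1})\ge\kappa^k.\tag{7}$$

For a nonrandom array $y$ and $q\in\{1,2\}$, define

$$\|y\|_{q,p}^q=\sum_{t,j}h_t\,\gamma_t^{qp}\,|y_t^j|^q.$$

Here $|\cdot|$ is the Euclidean norm when $y_t^j$ is a vector indexed by $x$. Regard $A$ as an array supported on $j=\tau$.

**Lemma 2 (First Moments).** *Let $q\in\{1,2\}$ and $0\le p\le s+2$. In the norm $\|\cdot\|_{q,p}$,*

$$\big\|\mathbb E|W|\big\|+\big\|\mathbb E|b|\big\|+\big\|\mathbb E|\Delta W|/h\big\|+\gamma_T^p\sum_j\mathbb E|W_{T-j}^j|\le C\Big(\big\|\mathbb E|A|/h\big\|+\|\nu\|\Big).$$

*For $\tau<v\le T/2$, the same holds with all norms restricted to $t+j>v$, if $C\sum_j\mathbb E|W_{v-j}^j|$ is added to the right side.*

*Proof.* Fix $j$. Put $w_t=\mathbb E|W_t^j|$ and $y_t=B|\nu_t^j|+\mathbb E|F_t^j|/h_t$. Since

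$$W_t^j=(1-J_t)W_{t-1}^j-J_t\nu_t^j(X_t)+F_t^j,$$

we have $w_t\le(1-\kappa h_t)w_{t-1}+h_ty_t$. By convexity, $w_t^q\le(1-\kappa h_t)w_{t-1}^q+\kappa^{1-q}h_ty_t^q$. Multiply by $\gamma_t^{qp}$, use (6) with $H\ge2qp/\kappa$, and sum over $u<t\le T-j$:

$$\gamma_{T-j}^{qp}w_{T-j}^q+\frac\kappa2\sum_{t>u}h_t\gamma_t^{qp}w_{t-1}^q\le\gamma_u^{qp}w_u^q+\kappa^{1-q}\sum_{t>u}h_t\gamma_t^{qp}y_t^q.$$

The first term on the right is absent when $u=0$. In addition,

$$\mathbb E|b_t^j|\le w_{t-1}+|\nu_t^j|,\qquad \mathbb E|\Delta W_t^j|\le\mathbb E|F_t^j|+Bh_t\,\mathbb E|b_t^j|,$$

$$\mathbb E|F_t^j|\le\mathbb E|A_t|\,\mathbb I[j=\tau]+Ch_t\sum_{i=1}^{\tau-j}\mathbb E|b_{t-i}^{j+i}|.$$

By (6), shifting $t$ by at most $\tau$ changes the weights by a bounded factor. Downward induction on $j$ with $u=0$ proves the first claim. The terms $b_{t-i}^{j+i}$ have the same index sum as $F_t^j$, so taking $u=v-j$ proves the second. ∎

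Collect the imbalances in the random vector

$$\mathcal B_p(A,\nu)=\Big(\big(\gamma_t^ph_t^{-1/2}\Delta W_t^j\,\mathbb I[X_t=x]\big)_{t,j,x},\ \big(\gamma_t^ph_t^{1/2}W_t^j\big)_{t,j}\Big).$$

It is linear in $(A,\nu)$. Because $W_t^j$ is the sum of its increments, (4) is equivalent to $\mathbb E\mathcal B_p(A,\nu)=0$. The same equivalence holds in the sample.

**Lemma 3 (Stability of the Balancing Equations).** *For $0\le p\le s+2$ and all $\nu$,*

$$\|\nu\|_{2,p}\le C\,|\mathbb E\mathcal B_p(0,\nu)|.$$

*Proof.* First let $\nu$ be supported on one horizon $j$, and drop that superscript. Then $F_t=0$ and $\Delta W_t=-J_tb_t$. Define

$$e_t(x)=\mathbb E\big[\Delta W_t\,\mathbb I[X_t=x]\big],\qquad m_t=\mathbb EW_t,$$

$$d^2=\sum_t\gamma_t^{2p}\Big(\frac{|e_t|^2}{h_t}+h_tm_t^2\Big),\qquad Q=\sum_th_t\gamma_t^{2p}\big(\mathbb EW_{t-1}^2+|\nu_t|^2\big).$$

Thus $d$ is the norm of the horizon-$j$ block of $\mathbb E\mathcal B_p(0,\nu)$.

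Since $W_t^2-W_{t-1}^2=J_t\{2b_t\nu_t(X_t)-b_t^2\}$, (7) gives

$$\mathbb EW_t^2-\mathbb EW_{t-1}^2\le-\kappa h_t\,\mathbb Eb_t^2+2|e_t||\nu_t|.$$

Multiply by $\gamma_t^{2p}$ and sum by parts. By (6) and the Cauchy–Schwarz inequality,

$$\kappa\sum_th_t\gamma_t^{2p}\,\mathbb Eb_t^2\le\frac{2p}HQ+2d\sqrt Q.\tag{8}$$

Next let $W^\circ=W_{t-k-1}$ and $\bar b_t=\sum_{i=0}^k\|b_{t-i}\|_{L^2}$. Each of $W_t-W^\circ$, $W_{t-1}-W^\circ$, and $W^\circ+\nu_t(X_t)$ has $L^2$ norm at most $\bar b_t$. The last inequality in (7) therefore gives

$$\bar b_t^2\ge\kappa^k\sum_x\Big(\operatorname{Var}W^\circ+\big(\mathbb EW^\circ+\nu_t(x)\big)^2\Big).$$

Also $|\mathbb EW^\circ|\le|m_t|+\bar b_t$. It follows that $\mathbb EW_{t-1}^2+|\nu_t|^2\le C_0(\bar b_t^2+m_t^2)$, where $C_0$ depends only on $(k,B)$. Summing, and using $h_t\le2h_{t-1}$,

$$Q\le C_1\Big(\sum_th_t\gamma_t^{2p}\,\mathbb Eb_t^2+d^2\Big).\tag{9}$$

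The constant $C_1$ depends on $(s,k,B)$ but not on $H$. If $H\ge4(s+2)C_1/\kappa$, then (8) and (9) imply $Q\le Cd^2$. Hence $\|\nu\|_{2,p}\le Cd$.

For general $\nu$, the account $W^j$ is the sum of the part generated by $\nu^j$ and the part generated by the higher-horizon intercepts $\nu^{>j}$. By Lemma 2, the latter contributes at most $C\|\nu^{>j}\|_{2,p}$ to the horizon-$j$ block of $\mathbb E\mathcal B_p$. Thus

$$\|\nu^j\|_{2,p}\le C\,|\mathbb E\mathcal B_p(0,\nu)|+C\,\|\nu^{>j}\|_{2,p}.$$

Downward induction completes the proof. ∎

**Lemma 4 (Size of the Intercepts).** *For all target weights,*

$$\|\nu^*\|_{1,s}\le C\sum_t\mathbb E|A_t|,\qquad \|\nu^*\|_{2,s+2}^2\le CT\sum_t(\mathbb E|A_t|)^2.$$

*Proof.* First let $A$ be supported on one date $g$, with $\mathbb E|A_g|=1$, and put $v=g+\tau$. By induction on $t$, all accounts, weights, and intercepts with $t+j<v$ vanish. When $t+j=v$, equation (4) therefore reads

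$$\nu_t^{*j}(x)\,\mathbb P(J_t=1,X_t=x)=\mathbb E\big[F_t^j\,\mathbb I[X_t=x]\big].$$

By (7), each of $h_t|\nu_t^{*j}|$, $\mathbb E|a_t^j|$, and $\mathbb E|W_t^j|$ is at most $C\,\mathbb E|F_t^j|$ at these indices. Downward induction on $j$ bounds all of them by $C$.

Let $\nu^\circ$ equal $\nu^*$ when $t+j=v$ and zero elsewhere. The recursions for $(A,\nu^\circ)$ and $(A,\nu^*)$ agree for $t+j\le v$, so those coordinates of $\mathbb E\mathcal B_{s+2}(A,\nu^\circ)$ vanish. The second claim of Lemma 2 bounds the norm of the remaining coordinates by $C$. Since

$$\mathbb E\mathcal B_{s+2}(0,\nu^*-\nu^\circ)=-\mathbb E\mathcal B_{s+2}(A,\nu^\circ),$$

Lemma 3 gives $\|\nu^*-\nu^\circ\|_{2,s+2}\le C$. By (5) and the Cauchy–Schwarz inequality, also $\|\nu^*-\nu^\circ\|_{1,s}\le C$. Directly from (5), $\|\nu^\circ\|_{1,s}\le C$ and $\|\nu^\circ\|_{2,s+2}^2\le CT$.

For general $A$, add the solutions for the separate dates. The first bound is the triangle inequality. For the second, the parts $\nu^\circ$ have disjoint supports, and $(\sum_t\mathbb E|A_t|)^2\le T\sum_t(\mathbb E|A_t|)^2$. ∎

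From now on, let $p=s+1$ and define

$$N(A,\nu)=\sum_{t,j}\gamma_t^p\big(|a_t^j|+|\Delta W_t^j|\big)+\max_{t,j}\gamma_t^p|W_t^j|.$$

By (5), Assumption 3(c), and Minkowski's inequality conditional on $\mathcal G_T$,

$$|\mathcal B_p|^2\le CTN^2,\qquad \mathbb E|S|^q\le C\,\mathbb EN^q\quad(q=2,4).\tag{10}$$

**Lemma 5 (Higher Moments).**

*(a) Let $\mathbf 1_\iota$ be the intercept array with a single entry of one, at $\iota=(u,j,x)$. Then $\mathbb EN(0,\mathbf 1_\iota)^2\le Ch_u\gamma_u^{2p}$.*

*(b) For either target $\beta$, $\mathbb EN(A,\nu^*)^2\le CT/G$ and $\mathbb EN(A,\nu^*)^4\le CT(T/G)^2$.*

*Proof.* Let $q\in\{2,4\}$. Given a date $u\ge0$, let $L_t$ count the close calls in $(u,t]$. Since $\sum_{t>u:I_t=1}L_t^{-2}\le2$, all nonnegative $y_t$ satisfy

$$\Big(\sum_{t>u}I_ty_t\Big)^q\le2^q\sum_{t>u}I_tL_t^{2q}y_t^q.\tag{11}$$

Let $N_u^j$ be the value of $N$ when $A=0$, $\nu=0$, and one is added to the inflow $F_u^j$. I show by upward induction on $j$ that

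$$\mathbb E[(N_u^j)^q\mid\mathcal G_u]\le C\gamma_u^{pq}.\tag{12}$$

Let $\rho$ be the date of the first narrow approval after $u$, or $T-j$ if there is none by then. The account $W^j$ equals one until it is cleared. The weight $a_t^j$ equals $Z_t$ for $u<t\le\rho$ and is zero otherwise. Each such weight generates inflows $-D_{t+i}Z_t$ at $(t+i,j-i)$ for $1\le i\le j$. Along each path the recursion is linear and $N$ is a seminorm, so

$$N_u^j\le3\gamma_\rho^p+C\sum_{t=u+1}^{\rho}I_tV_t^j,\qquad V_t^j=\gamma_t^p+\sum_{i=1}^jN_{t+i}^{j-i}.$$

We have $\mathbb E[(V_t^j)^q\mid\mathcal G_t]\le C\gamma_t^{pq}$, trivially for $j=0$ and by the induction hypothesis otherwise. Apply (11) and condition its $t$-th term on $\mathcal G_t$:

$$\mathbb E[(N_u^j)^q\mid\mathcal G_u]\le C\,\mathbb E\big[(1+L_\rho)^{2q+1}\gamma_\rho^{pq}\mid\mathcal G_u\big].$$

By (7), each close call is a narrow approval with conditional probability at least $1/(2B^2)$. Hence $L_\rho$ has a geometric tail. By (6) and (7), for $t\ge u$,

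$$\mathbb P(\rho>t\mid\mathcal G_u)\le\exp\Big(-\kappa\sum_{v=u+1}^th_v\Big)\le(\gamma_u/\gamma_t)^{\kappa H}.$$

If $\kappa H>8p$, this and $\gamma_{t+1}\le2\gamma_t$ give $\mathbb E[\gamma_\rho^{2pq}\mid\mathcal G_u]\le C\gamma_u^{2pq}$. The Cauchy–Schwarz inequality proves (12).

An intercept at $(t,j)$ adds $Z_t\nu_t^j(X_t)$ to $a_t^j$. It also generates inflows $-D_{t+i}Z_t\nu_t^j(X_t)$ at $(t+i,j-i)$ for $0\le i\le j$. With $V_t=\sum_j(V_t^j+N_t^j)$, it follows that

$$N(A,\nu)\le\sum_t\Big(|A_t|+CI_t\sum_j|\nu_t^j|\Big)V_t,\qquad \mathbb E[V_t^q\mid\mathcal G_t]\le C\gamma_t^{pq}.$$

This proves (a).

For (b), the weights $A_t=1/G$ contribute at most $C$ in $L^q$, by Minkowski's inequality. For the ADTE, $|A_1|\le CI_1/h_1$. In both cases, what remains is at most $\sum_tI_ty_tV_t$, for nonrandom $y_t\ge0$ that satisfy

$$\sum_th_t\gamma_t^{2p+1}y_t^2\le CT/G$$

by Lemma 4. Apply (11) with $u=0$. By (6), $\sum_{v\le t}h_v\le1+2H\log\gamma_t$. Hence, for a small constant $\epsilon>0$,

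$$\mathbb Ee^{\epsilon L_t}\le\exp\Big(2B(e^\epsilon-1)\sum_{v\le t}h_v\Big)\le C\gamma_t.$$

It follows that $\mathbb E[I_tL_t^{2q}]\le2Bh_t\,\mathbb E(1+L_{t-1})^{2q}\le Ch_t\gamma_t$, and therefore

$$\mathbb E\Big(\sum_tI_ty_tV_t\Big)^q\le C\sum_th_t\gamma_t^{pq+1}y_t^q.$$

For $q=2$, this is at most $CT/G$. For $q=4$, it is at most $Ch_1^{-1}(\sum_th_t\gamma_t^{2p+1}y_t^2)^2\le CT(T/G)^2$. ∎

### Proposition 2

(a) Assumption 3(b) and the moment conditions on $\psi$ give $|\mathbb E[Z_tU_t^j\mid\mathcal G_{t-1}]|\le Ch_t^{s+1}$. By Lemmas 1 and 2, for every $(A,\nu)$,

$$\begin{aligned}
|\mathbb ES(A,\nu)-\Theta(A)|&\le Ch_1^s\Big(\big\|\mathbb E|b|\big\|_{1,s}+\gamma_T^s\sum_j\mathbb E|W_{T-j}^j|\Big)\\
&\le CT^{-s}\Big(\sum_t\mathbb E|A_t|+\|\nu\|_{1,s}\Big).
\end{aligned}\tag{13}$$

Lemma 4 and (4) prove the stated inequality.

For both targets, $\sum_t\mathbb E|A_t|\le C$ and $|\beta|\le2B$. For the PDTE, $\Theta(A)=\beta$ and $\bar A=1$. For the ADTE, smoothness gives $\Theta(A)=f_1(0)\beta+O(T^{-s})$ and $\mathbb E\bar A=f_1(0)+O(T^{-s})$. In either case,

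$$|\mathbb EM_T(A,\nu^*)-\beta\,\mathbb E\bar A|\le CT^{-s},\tag{14}$$

and $\mathbb E\bar A\ge\kappa/2$ once $T$ exceeds a constant. Both expectations depend only on the observed law, which proves the diameter bound. For smaller $T$, the bound follows from $|\beta|\le2B$.

(b) In the *baseline* model, the $R_t$ are independent and uniform on $[-1,1]$. The vector $\xi=(\alpha^0,\dots,\alpha^\tau,\varepsilon_1,\dots,\varepsilon_T)$ has independent standard logistic coordinates and is independent of $R=(R_1,\dots,R_T)$. Potential outcomes are

$$Y_t(d)=\varepsilon_t+\sum_{j=0}^\tau\alpha^jd_{t-j}.$$

For $B$ large enough, this model lies in $\mathcal P_T$ and has $\beta=0$.

*An observationally equivalent model.* Given bounded functions $z^0(R),\dots,z^\tau(R)$, let $z(R)$ be the vector with $\alpha^j$-coordinate $z^j$ and $\varepsilon_t$-coordinate $-\sum_jz^jD_{t-j}$. For fixed $R$, moving $\xi$ in the direction $z(R)$ leaves the observed outcome vector $Y$ unchanged. Multiply the baseline density of $(R,\xi)$ by

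$$1+\sum_mz_m(R)\tanh(\xi_m/2),\tag{15}$$

where the sum runs over all coordinates of $\xi$. The result is a probability density if $\sum_m|z_m|\le1$, and the law of $R$ is unchanged.

The function $\tanh(x/2)$ is minus the derivative of the log logistic density. For any infinitely differentiable, compactly supported $\Phi$, integration by parts under the baseline gives

$$\mathbb E\Big[\Phi(Y)\sum_mz_m\tanh(\xi_m/2)\,\Big|\,R\Big]=\mathbb E\big[z\cdot\nabla_\xi\Phi(Y)\mid R\big]=0.$$

The law of $(R,Y)$ is therefore unchanged. Integration by parts also shows that the new mean of $\xi$ given $R$ is $z(R)$.

*Choice of $z$.* Let $\chi:\mathbb R\to[0,1]$ be even and infinitely differentiable, equal to zero on $[-1/2,1/2]$ and to one outside $(-1,1)$. Put

$$\Pi_u=\prod_{t=u}^T\frac{\chi(TR_t)}{\mathbb E\chi(TR_t)},\qquad \delta=cT^{-s}.$$

Then $\mathbb E\Pi_u=1$ and $0\le\Pi_u\le(1-1/T)^{-T}\le4$. For the PDTE, set $u=1$ and $z^\tau=\delta\Pi_1$. For the ADTE, set $u=2$ and

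$$z^\tau=\delta\,\Pi_2,\qquad z^{\tau-1}=-2\delta D_1(2D_2-1)\,\Pi_2.$$

All other $z^j$ are zero. Since $\sum_m|z_m|\le C\delta T$ and $s>1$, (15) is valid for small $c$. The new model has $\beta=\delta$.

*Membership in $\mathcal P_T$.* Assumption 1 holds because $\theta_t^j=\alpha^j$ and $|z^j|\le8\delta$. Assumptions 3(a) and 3(c) concern only the observed law. For 3(b), both $U_t^j$ and $\theta_t^j$ are sums of at most $\tau+1$ coordinates of $\xi$, with $\mathcal G_{t-1}$-measurable coefficients in $\{0,1\}$. It suffices to examine $\mathbb E[z_m\mid\mathcal G_{t-1},R_t=r]$.

For $t\ge u$, this function is bounded by $C\delta$ and vanishes for $|r|\le1/(2T)$. Its absolute value is thus at most $C\delta(2T|r|)^s$, which gives 3(b) for small $c$.

The remaining case is $t=1$ for the ADTE, where I show that $\mathbb E[z\mid R_1]$ is constant. Because $\chi$ is even, $\mathbb E[(2D_2-1)\Pi_2]=0$ and $\mathbb E[D_t\Pi_2]=1/2$ for $t\ge2$. Given $R_1$, the coordinates $z^\tau$ and $z^{\tau-1}$ therefore have means $\delta$ and $0$. The $\varepsilon_t$-coordinate has mean $0$ for $t\le\tau$, mean $-\delta D_1+\delta D_1=0$ for $t=\tau+1$, and mean $-\delta/2$ for $t>\tau+1$. ∎

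### Proposition 3

*Estimated intercepts.* For $\iota=(u,j,x)$, write $w_\iota=h_u\gamma_u^{2p}$, so that $\|\nu\|_{2,p}^2=\sum_\iota w_\iota\nu_\iota^2$. There are at most $CT$ indices. Consider the linear map $\nu\mapsto(\mathbb P_n-\mathbb E)\mathcal B_p(0,\nu)$, from the norm $\|\cdot\|_{2,p}$ to the Euclidean norm. By (10) and Lemma 5(a), its expected squared Hilbert–Schmidt norm is at most

$$\frac1n\sum_\iota\frac{\mathbb E|\mathcal B_p(0,\mathbf 1_\iota)|^2}{w_\iota}\le\frac{CT^2}n\to0.$$

By Lemma 3, with probability tending to one, $\|\nu\|_{2,p}\le C|\mathbb P_n\mathcal B_p(0,\nu)|$ for all $\nu$. On that event the triangular sample system is invertible, so $\widehat\nu$ is well defined, and

$$\|\widehat\nu-\nu^*\|_{2,p}\le C\,|\mathbb P_n\mathcal B_p(A,\nu^*)|=O_p(\sqrt T\,\sigma_n).\tag{16}$$

The last step uses $\mathbb E\mathcal B_p(A,\nu^*)=0$, (10), and Lemma 5(b).

*Linearization.* The sample balancing equations imply

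$$\mathbb P_nM_T(A,\widehat\nu)=\mathbb P_nS(A,\widehat\nu)=\mathbb P_nS(A,\nu^*)+\sum_\iota(\widehat\nu_\iota-\nu^*_\iota)\,\mathbb P_nS(0,\mathbf 1_\iota).$$

By (13), $|\mathbb ES(0,\mathbf 1_\iota)|\le CT^{-s}h_u\gamma_u^s$. By (10) and Lemma 5(a), $\mathbb ES(0,\mathbf 1_\iota)^2\le Cw_\iota$. Together with (5), these give

$$\mathbb E\sum_\iota\frac{\{\mathbb P_nS(0,\mathbf 1_\iota)\}^2}{w_\iota}\le C\Big(T^{-2s}+\frac Tn\Big).$$

By (16) and the Cauchy–Schwarz inequality, the remainder term is

$$O_p\big(\sigma_n(T^{1/2-s}+T/\sqrt n)\big)=o_p(\sigma_n).$$

Let $\phi=S(A,\nu^*)-\beta\bar A$. We have $\mathbb E\bar A^2\le CT/G$ and $\mathbb E\bar A^4\le CT(T/G)^2$. Equations (10) and (14) and Lemma 5(b) give

$$|\mathbb E\phi|\le CT^{-s},\qquad \mathbb E\phi^2\le CT/G,\qquad \mathbb E\phi^4\le CT(T/G)^2.$$

Moreover, $\mathbb P_n\bar A=\mathbb E\bar A+o_p(1)$, and $\kappa/2\le\mathbb E\bar A\le C$ for large $T$. Thus

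$$\widehat\beta-\beta=\frac{\mathbb P_n\phi}{\mathbb P_n\bar A}+o_p(\sigma_n),$$

which proves the rate. All bounds are uniform over $\mathcal P_T$.

*Normality.* Let $\bar a_v=\sum_ja_{v-j}^j$ be the coefficient of $Y_v$ in $\phi$. The eigenvalue condition gives $\operatorname{Var}\phi\ge\kappa\sum_v\mathbb E\bar a_v^2$. For $g\le G$, summing (4) at $(g,\tau)$ over $x$ gives $\mathbb E[J_ga_g^\tau]=\mathbb EA_g\ge c/G$.

Now $\mathbb P(J_g=1)\le C/T$, and $\mathbb P(J_g=I_{g+i}=1)\le C/T^2$ for $1\le i\le\tau$. Writing $a_g^\tau=\bar a_{g+\tau}-\sum_{i=1}^\tau a_{g+i}^{\tau-i}$ and applying the Cauchy–Schwarz inequality,

$$\frac cG\le\frac C{\sqrt T}\|\bar a_{g+\tau}\|_{L^2}+\frac CT\sum_{i=1}^\tau\|a_{g+i}^{\tau-i}\|_{L^2}.$$

Square and sum over $g\le G$. Since $\sum_{t,j}\mathbb E(a_t^j)^2\le\mathbb EN^2\le CT/G$,

$$\frac cG\le\frac CT\sum_v\mathbb E\bar a_v^2+\frac C{TG}.$$

Hence $\operatorname{Var}\phi\ge cT/G$ for large $T$. The fourth-moment Lyapunov ratio is then $O(T/n)\to0$. The claim follows with $\varsigma_n=\sqrt{\operatorname{Var}\phi/n}\,/\,\mathbb E\bar A$. ∎

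### Proposition 4

(a) The first $T'$ periods of a distribution in $\mathcal P_T$ form a distribution in $\mathcal P_{T'}$. We have $T'\to\infty$ and $G+\tau\le T'/2$. Since $s>1$ and $G=o(\sqrt n)$, also $T'=o(\sqrt n)$. Proposition 3 applies, and $(T')^{-s}+\sqrt{T'/(nG)}\le Cr_n$.

(b) I use the two-point bound (Tsybakov 2009, Chapter 2). If two laws of the sample have Kullback–Leibler divergence at most $1/2$ and parameters $\delta$ apart, then every estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them. Shifting a standard logistic variable by $\delta$ produces divergence at most $\delta^2/4$, because its log density has second derivative at least $-1/2$. Compare the baseline model with three alternatives.

The first is the model of Proposition 2(b). It has $\beta=cT^{-s}$, and the observed laws coincide.

For the second, let $\ell=(nG)^{-1/(2s+1)}$ and $\delta=c\ell^s$. For each $t\le G$, add

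$$\delta\{d_t-D_t\,\chi(R_t/\ell)\}$$

to $Y_{t+\tau}(d)$. This sets $\lambda_t^\tau=\delta\,\mathbb I[t\le G]$, so $\beta=\delta$. For $j<\tau$, the change in $U_t^j$ is $\mathcal G_{t-1}$-measurable. The change in $U_t^\tau$ is at most $\delta(2|R_t|/\ell)^s$ in absolute value. The model therefore lies in $\mathcal P_T$ for small $c$. The observed $Y_{t+\tau}$ shifts by at most $\delta$, and only if $t\le G$ and $0\le R_t\le\ell$. Conditioning on $R$ and $(\alpha^j)_j$ bounds the divergence between the sample laws by $nG\ell\delta^2/4=c^2/4$.

The third shifts $\alpha^\tau$ by $cn^{-1/2}$. It lies in $\mathcal P_T$, has $\beta=cn^{-1/2}$, and has sample divergence at most $c^2/4$.

The largest of the three separations is at least a constant multiple of $r_n$. ∎
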